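# Gallager's function governs continuous-time control over memoryless channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constant factors, the smallest mean-square error at which $n$ identical Ornstein–Uhlenbeck processes can be regulated over a stationary memoryless continuous-time channel with an average input cost. With degradation rate $\mu\ge0$, noise intensity $\sigma^2$, unconstrained additive control and shared randomness, the error per coordinate is of order $\sigma^2/(\mu+E_0(1/n))$. Here $E_0$ is Gallager's function per unit time, so a single process is governed by the cutoff rate of the channel. The lower bound persists under feedback control of the degradation rates, provided the noise intensity stays at least $\sigma^2$. For a single process with $\mu>0$ and a channel of finite positive capacity, we also characterize exactly when the classical capacity bound is tight. It is never tight for a counting channel whose input cost limits its event rate. In biomolecular control, the results give the attainable Fano factor up to constants in the diffusion approximation, and a converse for the exact birth-death process.

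## I. Introduction

A cell learns the abundance of a molecular species through random chemical events, and it must act on that knowledge while the abundance is changing. Lestas, Vinnicombe and Paulsson [1] turned this observation into a limit on noise suppression by regarding the signalling pathway as a communication channel. Nakahira, Xiao, Kostina and Doyle [2] placed that limit in a general continuous-time framework that includes control of degradation. For constant degradation rate $\mu$, noise intensity $\sigma^2$ and channel capacity $\mathbb C$, the limit on the variance $D$ is the Gorbunov–Pinsker bound [3]

$$D\ge \frac{\sigma^2}{2(\mu+\mathbb C)}. \tag{1}$$

The additive white Gaussian noise (AWGN) channel attains (1). The authors of [2] remark that equality is unusual, and they ask whether degradation control helps over other channels. Behind both points is the question of what variance can actually be attained over a given channel.

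Earlier work answers this for particular channels. Gaussian links are treated in [4] and noiseless digital links in [5]. The latter case was recently extended to nonlinear plants, within a logarithmic gap [6]. Event-triggered sampling is optimized in [7]–[9]. For general noisy channels, anytime capacity [10] decides whether an unstable plant can be stabilized, but it does not give the optimal variance. Recent studies of information flow in reaction networks [11], [12] concern specific classes of networks.

This paper answers the question for every stationary memoryless channel, up to constants that depend on neither the channel nor the number of species. For $n$ species sharing a channel, the capacity per species $\mathbb C/n$ must be replaced by $E_0(1/n)$ (Theorem 1). The two can differ by an arbitrarily large factor. For one species we obtain better constants (Theorem 2) and a necessary and sufficient condition for equality in (1) (Theorem 3).

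The main new tool is a bounded functional of the controller's posterior. Plant noise drives it down, and a channel output raises it on average by at most Gallager's function. It is a power-law variant of the dual expression for the rate-distortion function [13]. Converses based on generalized information measures go back to Ziv and Zakai [14], and Gallager's function appears in the guessing converse of [15]. Our achievability proofs use random coding [16] and a form of delta modulation (cf. [17]). Theorem 3 is a matching theorem in the spirit of [18]. Its proof uses Föllmer's drift [19], and instances of its coding property over the AWGN channel go back to Turin [20].

Section II formulates the problem. Section III states the theorems, and Section IV applies them to molecular signalling. Proofs are in the appendices.

*Notation.* Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\gamma$ is the standard normal law or its density. We write $f\asymp g$ if $f/g$ lies between two positive universal constants. Slot lengths and block durations are rational, so any two time grids have a common refinement.

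## II. Continuous-time control

### A. Operational problem setup

The state $X(t)\in\mathbb R^n$ starts at its target $x^\star$ and follows the generalized Ornstein–Uhlenbeck dynamics of [2],

$$dX_i=(\lambda_i-\mu_iX_i)\,dt+\sigma_i\,dW_i,\qquad i=1,\dots,n, \tag{2}$$

where the $W_i$ are independent Wiener processes. The additive action $\lambda_i$ may take either sign and may contain impulses.

The channel has standard Borel alphabets. Holding the input at $v$ for a time $t$ produces an output segment with a jointly measurable density $w_v^t(y)$, relative to a measure that does not depend on $v$. The channel is *stationary and memoryless*: a segment of length $s+t$ consists of independent segments of lengths $s$ and $t$, and given the input it is independent of the past and of the plant noise. Gaussian channels and marked Poisson channels are examples.

Input $v$ costs $c(v)\ge0$ per unit time. The budget is $\Gamma$, and some input $v_0$ has $c(v_0)<\Gamma$. Peak constraints are expressed through the input alphabet.

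A *scheme* chooses a slot length $\delta>0$, as small as it likes, and a random variable $S$ shared by the sensor and the controller. Let $Y_k$ be the output in slot $k$ and let $\mathcal F_k=\sigma(S,Y_0,\dots,Y_{k-1})$.

- The control on $[k\delta,(k+1)\delta)$, including any impulse at $k\delta$, is $\mathcal F_k$-measurable.
- After that impulse, the sensor selects the input $V_k$ for slot $k$. It may use $\mathcal F_k$, the state history and private randomness.

We require $\limsup_{K}K^{-1}\sum_{k<K}\mathbb E\,c(V_k)\le\Gamma$. The error and the mean degradation rate are

$$D=\limsup_{T\to\infty}\frac1{nT}\int_0^T\mathbb E|X(t)-x^\star|^2dt,\qquad 
\bar\mu=\limsup_{T\to\infty}\frac1{nT}\int_0^T\sum_i\mathbb E\mu_i(t)\,dt .$$

**Definition 1.** For constants $\mu\ge0$ and $\sigma>0$, $D^\star$ is the infimum of $D$ over schemes with $\mu_i\equiv\mu$ and $\sigma_i\equiv\sigma$.

### B. Gallager's function

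For $0<\rho\le1$ and an input law $P_V$, put

$$J_\delta(\rho,P_V)=\int\Big(\mathbb E\big[w_V^\delta(y)^{1/(1+\rho)}\big]\Big)^{1+\rho}dy .$$

**Definition 2.** Gallager's function per unit time and the cutoff rate are

$$E_0(\rho)=\limsup_{\delta\to0}\ \frac1\delta\sup_{P_V:\ \mathbb Ec(V)\le\Gamma}\big(-\log J_\delta(\rho,P_V)\big),\qquad R_0=E_0(1).$$

### C. Channel capacity

Let $\mathbb C(\Gamma)$ be the supremum of $I(V;Y)/\delta$ over slot lengths and input laws within the budget, and write $\mathbb C=\mathbb C(\Gamma)$. Then $E_0(\rho)\le\rho\,\mathbb C$ [16].

The function $\mathbb C(\cdot)$ is concave. When $\mathbb C<\infty$, let $b\ge0$ be its right derivative at $\Gamma$.

A *block code* of duration $\tau$ gives the sensor a random variable $A$ and uses the channel as above, with feedback and shared randomness. The receiver then outputs a variable $\hat B$. If the total expected input cost is $\mathsf c$, the standard feedback converse gives

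$$I(A;\hat B)\le\tau\,\mathbb C(\mathsf c/\tau)\le \mathbb C\tau+b(\mathsf c-\Gamma\tau). \tag{3}$$

## III. Main results

**Theorem 1.** *Fix $n\ge1$ and a channel as in Section II.*

*(a) Let the controller choose $\lambda_i$, $\mu_i$ and $\sigma_i$, subject to $\sigma_i(t)\ge\sigma>0$ and $0\le\mu_i(t)\le\mu_{\max}$ for some finite $\mu_{\max}$. Every scheme satisfies*

$$D\ge\frac{\sigma^2}{12\bar\mu+28E_0(1/n)}. \tag{4}$$

*(b) For constant $\mu$ and $\sigma$,*

$$D^\star\le\frac{64\,\sigma^2}{\mu+E_0(1/n)}, \tag{5}$$

*even if the sensor cannot see the channel output.*

*In particular, $D^\star\asymp\sigma^2/(\mu+E_0(1/n))$.*

*Proof.* For (a), we measure how well the posterior can be covered by a mixture of Gaussian bumps of a fixed width. A small error keeps this quantity large, and the channel must then make up for its decay under the plant noise. For (b), a block of duration about $4/E_0(1/n)$ suffices to convey the approximate direction of the error. See Appendix A. ∎

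The same formula bounds a large class of schemes from below and a simple class from above. At fixed noise intensity and mean degradation rate, degradation feedback, output feedback and long sensor memory together gain at most a universal factor.

For one species, block coding is unnecessary and the constants improve.

**Theorem 2.** *For $n=1$,*

$$\frac{\sigma^2}{4\mu+16R_0}\le D^\star\le\frac{7\sigma^2}{6\mu+3R_0}. \tag{6}$$

*The upper bound needs only shared randomness, a sensor that sees the current sign of $X-x^\star$, and a controller that sees the latest output.*

The proof is in Appendix B.

The next theorem says that (1) is tight exactly when (3) is tight for every joint distribution and every duration, however short.

**Theorem 3.** *Let $n=1$, $\mu>0$ and $0<\mathbb C<\infty$. The following are equivalent.*

*(i) $D^\star=\sigma^2/(2(\mu+\mathbb C))$.*

*(ii) We have $b>0$. Moreover, for all $\tau,\epsilon>0$ and all real random variables $(A,B)$ with $I(A;B)<\infty$, there is a block code of duration $\tau$ such that $(A,\hat B)$ is within $\epsilon$ of $(A,B)$ in total variation and*

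$$\mathsf c\le\Gamma\tau+\frac{I(A;B)-\mathbb C\tau}{b}+\epsilon. \tag{7}$$

*Proof.* A scheme that approaches (1) has nearly Gaussian posteriors, so a short piece of it emulates a weak Gaussian channel. Convexity forces the cost of that emulator to be quadratic on centered inputs. Many such pieces then generate any prescribed joint law. For the reverse implication, we apply (ii) to a Gaussian pair. See Appendix C. ∎

Condition (ii) does not involve the plant. A channel that attains (1) for one pair $\mu,\sigma>0$ therefore attains it for all of them.

**Corollary 1.** *Under the assumptions of Theorem 3, $D^\star$ is strictly larger than the right side of (1) in each of the following cases.*

*(a) $\mathbb C(\cdot)$ is not an affine function of positive slope on $[\Gamma,\infty)$. This includes every channel that has only a peak constraint.*

*(b) The output is a marked Poisson process whose total intensity under input $v$ is at most a constant times $1+c(v)$.*

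*Proof.* Suppose (ii) holds. Given $\Gamma'\ge\Gamma$, apply it with $I(A;B)=(\mathbb C+b(\Gamma'-\Gamma))\tau$ and let $\epsilon\to0$. By (3) and lower semicontinuity of mutual information, $\mathbb C(\Gamma')\ge\mathbb C+b(\Gamma'-\Gamma)$. Concavity gives equality, which proves (a).

For (b), let $A$ be a fair bit and let the bit $B$ agree with it with probability $(1+\eta)/2$. Take $\tau,\epsilon\le\eta^2$. By (7) the cost is $O(\eta^2)$, so an event occurs with probability $O(\eta^2)$. Without an event, $\hat B$ is a function of $S$. The two conditional laws of $\hat B$ given $A$ thus differ by $O(\eta^2)$ in total variation, while (ii) requires $\eta-O(\eta^2)$. ∎

## IV. Biomolecular control

Consider a species with mean copy number $x^\star$ and lifetime $\ell=1/\mu$. The diffusion approximation of [1] takes $\sigma^2=2x^\star/\ell$. In that approximation, Theorem 2 bounds the optimal Fano factor $F^\star=D^\star/x^\star$ by

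$$\frac1{2+8\ell R_0}\le F^\star\le\frac{14}{6+3\ell R_0}. \tag{8}$$

Suppose that the signal is a Poisson process whose intensity $V$ is at most $f_{\max}$ and has mean at most $\bar f\le f_{\max}/e$. Its capacity is $\bar f\log(f_{\max}/\bar f)$ [21]. Uniformly in $P_V$,

$$-\log J_\delta=\delta\Big(\mathbb EV-\big(\mathbb EV^{1/(1+\rho)}\big)^{1+\rho}\Big)+O(\delta^2).$$

An on-off input of mean $\bar f$ maximizes the bracket, so $E_0(\rho)=\bar f\,\big(1-(\bar f/f_{\max})^\rho\big)$. If $n$ species share this signal, Theorem 1 gives

$$F^\star\asymp\Big(1+\ell\bar f\,\min\Big\{1,\frac1n\log\frac{f_{\max}}{\bar f}\Big\}\Big)^{-1}. \tag{9}$$

The capacity bound tends to zero as the dynamic range $f_{\max}/\bar f$ grows. By (9), a dynamic range beyond $e^n$ gains only a constant factor. For $n=1$ this saturation agrees with the sampling results of [7]–[9]. Formula (9) also shows that the logarithmic gain predicted by capacity is real when enough species share the signal.

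The converse does not depend on the diffusion approximation.

**Proposition 1.** *Let $X(t)\in\mathbb Z_+$ be a birth-death process with death rate $X/\ell$ and a bounded birth rate $\lambda(t)\ge0$ chosen by the controller. Over any channel as in Section II, every scheme satisfies*

$$\max\{D,1\}\ge\frac{x^\star}{7+17\ell R_0}.$$

The proof is in Appendix B.

## V. Conclusion

Up to universal constants, the quality of a memoryless channel for regulating $n$ identical Ornstein–Uhlenbeck processes is $E_0(1/n)$. For one stable process, capacity gives the exact answer only for the channels described in Theorem 3.

The constants in Theorems 1 and 2 are not claimed to be sharp, and those theorems say little when the Fano factor is close to one. On the question raised in [2], Theorem 1 limits the benefit of degradation control over every channel, provided the noise intensity has a floor. It does not cover a controller that can switch the plant noise off.

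## Appendix A. Proof of Theorem 1

### A. A functional of the posterior

Put $\rho=1/n$, $\theta=1/(n+2)$ and $\beta=n\theta\in[1/3,1)$. We may assume $D<\infty$. Fix $D'>D$ and set $s=(2+\beta)D'$. For a probability measure $q$ on $\mathbb R^n$, define

$$G_q(x)=\int e^{-|x-z|^2/(2s)}q(dz),\qquad \Psi(X)=\sup_q\mathbb E\,G_q(X)^\theta .$$

As a function of the law of $X$, $\Psi$ takes values in $(0,1]$, is convex, and is invariant under translations. We write $\Psi(X|Y)$ for its value at the conditional law, and put $\Psi_*=2/(2+\beta)$.

**Lemma 1.**

*(a) $1-\Psi(X)\le\theta\operatorname{tr}\operatorname{Cov}(X)/(2s)$.*

*(b) If $M$ is diagonal with entries in $(0,1]$, then $\Psi(MX)\le\Psi(X)-\theta\log\det M$.*

*(c) If $N$ is Gaussian, independent of $X$, and $\operatorname{Cov}(N)\succeq vI$, then*

$$\Psi(X+N)-\Psi_*\le e^{-v/(2D')}\big(\Psi(X)-\Psi_*\big).$$

*Proof.* (a) Let $q$ be the point mass at $\mathbb EX$ and use $e^{-x}\ge1-x$.

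(b) For $0<a\le1$ and $N'\sim\mathcal N(0,s/a^2-s)$,

$$e^{-(ax-z)^2/(2s)}=a^{-1}\,\mathbb E\,e^{-(x-z/a-N')^2/(2s)} .$$

Applying this in each coordinate gives $G_q(Mx)=G_{q'}(x)/\det M$ for a probability measure $q'$. Since $\Psi\le1$,

$$\Psi(X)\ge(\det M)^\theta\,\Psi(MX)\ge\Psi(MX)+\theta\log\det M.$$

(c) By convexity and translation invariance, adding independent noise cannot increase $\Psi$. We may therefore assume $\operatorname{Cov}(N)=vI$.

Fix $q$, let $u=G_q^\theta$, and let $q_x(dz)=e^{-|x-z|^2/(2s)}q(dz)/G_q(x)$. The relative entropy of $q_x$ with respect to $q$ is nonnegative, which means

$$\int|x-z|^2q_x(dz)\le2s\log\frac1{G_q(x)} .$$

Because $\theta<1$, the Laplacian of $u$ satisfies

$$\nabla^2u\le\theta u\,\frac{\nabla^2G_q}{G_q}
=\theta u\Big(\frac{\int|x-z|^2q_x(dz)}{s^2}-\frac ns\Big)
\le\frac{2u\log(1/u)-\beta u}{s}\le-\frac{u-\Psi_*}{D'} .$$

The last step uses $u\log(1/u)\le1-u$. Hence $e^{t/(2D')}\big(u(X+W(t))-\Psi_*\big)$ is a local supermartingale, and it is bounded on $[0,v]$. Take expectations at $t=v$ and then the supremum over $q$. ∎

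**Lemma 2.** *Let $X-V-Y$ be a Markov chain, where $Y$ has density $w_V$ given $V$. Let $Q$ be a probability density with $w_V\ll Q$ almost surely. Then*

$$\mathbb E\,\Psi(X|Y)\le\Psi(X)+\mathbb E\,d(V),\qquad 
d(v)=(1+\rho)\Big(1-\int w_v^{1/(1+\rho)}Q^{\rho/(1+\rho)}\Big)\ge0 .$$

*Proof.* Let $\psi(L)=L-(1+\rho)L^{1/(1+\rho)}+\rho$ for $L\ge0$. The weighted arithmetic-geometric mean inequality gives

$$\psi(L)\ge L(1-y^{-\rho})-\rho(y-1)\quad\text{for all }y>0. \tag{10}$$

In particular $\psi\ge0$. We claim that for $g,m\in(0,1]$,

$$L(g^\theta-m^\theta)-\theta m^\theta(g/m-1)\le\psi(L). \tag{11}$$

With $r=g/m$, the left side is $m^\theta H$, where $H=L(r^\theta-1)-\theta(r-1)$. We may assume $H>0$. Since $H\le(L-1)(r^\theta-1)$, either $L<1$ or $r>1$.

If $L<1$, maximizing over $r$ gives

$$m^\theta H\le H\le\chi(L):=(1-\theta)L^{1/(1-\theta)}-L+\theta .$$

Both $\chi$ and $\psi$ vanish at $1$ together with their first derivatives. On $(0,1)$,

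$$\chi''(L)=\frac{L^{-1+1/(n+1)}}{n+1}\le\frac{L^{-1-1/(n+1)}}{n+1}=\psi''(L),$$

so $\chi\le\psi$ there.

If $r>1$, then $g\le1$ implies $m\le1/r$, and

$$m^\theta H\le L(1-r^{-\theta})-\theta(r^{1-\theta}-r^{-\theta}).$$

Apply (10) with $y=r^{1-2\theta}$, for which $y^{-\rho}=r^{-\theta}$. It remains to check that $\theta(r^{1-\theta}-r^{-\theta})\ge\rho(r^{1-2\theta}-1)$. Both sides vanish at $r=1$, and their derivatives satisfy $\theta r^{-\theta}(1-\theta+\theta/r)\ge\theta r^{-2\theta}$. This proves (11).

For each output $y$, choose $q_y$ within $\epsilon$ of optimal for the law of $X$ given $Y=y$. The choice can be made measurably, because the supremum defining $\Psi$ may be restricted to a countable weakly dense set. Let $q=\int q_yQ(y)\,dy$, so that $G_q=\int G_{q_y}Q(y)\,dy$.

For fixed $(x,v)$, substitute $g=G_{q_y}(x)$, $m=G_q(x)$ and $L=w_v(y)/Q(y)$ in (11), and integrate against $Q$. This yields

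$$\int G_{q_y}(x)^\theta w_v(y)\,dy-G_q(x)^\theta\le d(v).$$

Average over $(X,V)$ and let $\epsilon\to0$. ∎

### B. The converse

Subdividing the slots of a scheme leaves its state process and cost unchanged. We may therefore take $\delta$ arbitrarily small.

Given $\mathcal F_k$, the state at the end of slot $k$ is a translate of $MX(k\delta)+N$. Here $M$ is diagonal, $-\log\det M$ is the integral of $\sum_i\mu_i$ over the slot, and $N$ is independent Gaussian noise with covariance at least $vI$, where $v=\sigma^2\delta e^{-2\mu_{\max}\delta}$.

Let $\Psi_k=\mathbb E\,\Psi(X(k\delta)|\mathcal F_k)$. Impulses only translate the posterior. Lemmas 1 and 2, applied conditionally on $\mathcal F_k$, thus give

$$\Psi_{k+1}-\Psi_k\le-\big(1-e^{-v/(2D')}\big)(\Psi_k-\Psi_*)+\theta\,\mathbb E\!\int_{k\delta}^{(k+1)\delta}\!\sum_i\mu_i\,dt+\mathbb E\,d(V_k). \tag{12}$$

We use a single density $Q$ for all $k<K$. Let $\bar P$ be the average law of $V_0,\dots,V_{K-1}$. Let $\tilde P$ be its mixture with the point mass at $v_0$, with the least weight $\eta_K$ that meets the budget. Then $\eta_K\to0$. Set

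$$Q=\frac1J\Big(\mathbb E_{\tilde P}\,w_V^{1/(1+\rho)}\Big)^{1+\rho},\qquad J=J_\delta(\rho,\tilde P).$$

Then $w_{V_k}\ll Q$ almost surely, and

$$(1-\eta_K)\,\mathbb E_{\bar P}\,d\le\mathbb E_{\tilde P}\,d=(1+\rho)\big(1-J^{1/(1+\rho)}\big)\le-\log J. \tag{13}$$

Throughout slot $k$,

$$\mathbb E|X(t)-x^\star|^2\ge e^{-2\mu_{\max}\delta}\,\mathbb E\operatorname{tr}\operatorname{Cov}(X(k\delta)|\mathcal F_k).$$

By Lemma 1(a), for all large $K$,

$$\frac1K\sum_{k<K}(\Psi_k-\Psi_*)\ge\frac{\beta}{2+\beta}\Big(1-\frac12e^{2\mu_{\max}\delta}\Big). \tag{14}$$

Average (12) over $k<K$. The left side telescopes to a quantity of size at most $1/K$. Insert (13) and (14), let $K\to\infty$, divide by $\delta$, and let $\delta\to0$. We obtain

$$\frac{\sigma^2\beta}{4(2+\beta)D'}\le\beta\bar\mu+E_0(1/n).$$

Since $4(2+\beta)\le12$ and $4(2+\beta)/\beta\le28$, letting $D'\downarrow D$ proves (4). ∎

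### C. Achievability

We use Gallager's random coding bound [16, Thm. 5.6.2 and Ch. 7]. If $L$ codewords of $m$ letters are drawn i.i.d. from $P_V$, then for each message the maximum-likelihood error probability, averaged over the codebook, is at most $L^\rho J_\delta(\rho,P_V)^m$.

Fix $0<R<E_0(1/n)$. Choose a small $\delta$ and an admissible $P_V$ with $J_\delta(1/n,P_V)\le e^{-R\delta}$, and let $T=\delta\lceil4/(R\delta)\rceil$. The messages are the points of a $\frac12$-net of the unit sphere, of size at most $5^n$. A fresh codebook is drawn from $S$ for each block of length $T$. This meets the budget, and the error probability is $p\le5e^{-4}$.

Let $e_k=X(kT)-x^\star$. The sensor sends a net point $z$ with $\langle z,e_k\rangle\ge\frac78|e_k|$. The controller holds $\lambda=\mu x^\star$, decodes $\hat z$, and applies the impulse $-\kappa\hat z$, where $\kappa^2=n\sigma^2T$. Thus

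$$e_{k+1}=y_k+\xi,\qquad y_k=e^{-\mu T}e_k,\qquad \xi=N-\kappa\hat z,$$

where $N\sim\mathcal N(0,vI)$, with $v\le\sigma^2T$, is independent of $(e_k,\hat z)$. Conditionally on $e_k$,

$$\mathbb E\langle y_k,\hat z\rangle\ge\big(\tfrac78(1-p)-p\big)|y_k|\ge\tfrac23|y_k|,\qquad\mathbb E|\xi|^2\le2\kappa^2,\qquad\mathbb E|\xi|^4\le10\kappa^4 .$$

By the Cauchy–Schwarz inequality, $\mathbb E|\xi|^3\le4.5\kappa^3$.

The Hessian of $|y|^3$ has norm $6|y|$, so $|y+\xi|^3\le|y|^3+3|y|\langle y,\xi\rangle+3|y||\xi|^2+|\xi|^3$. Therefore

$$\mathbb E|e_{k+1}|^3\le\mathbb E|e_k|^3-2\kappa\,\mathbb E|y_k|^2+6\kappa^2\,\mathbb E|y_k|+4.5\kappa^3 .$$

Write $K^{-1}\sum_{k<K}\mathbb E|y_k|^2=\kappa^2x^2$ with $x\ge0$. Summing from $e_0=0$ gives $2x^2\le6x+4.5$, so $x^2\le13.2$.

Also $\mathbb E|e_{k+1}|^2\le\mathbb E|y_k|^2+2\kappa^2$, and the noise within a block adds at most $\kappa^2/2$ on time average. Hence $D\le15.7\sigma^2T$. Letting $\delta\to0$ and $R\uparrow E_0(1/n)$ gives $D^\star\le63\sigma^2/E_0(1/n)$.

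Holding $\lambda=\mu x^\star$ without impulses gives $D^\star\le\sigma^2/(2\mu)$. The two bounds imply (5). ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

### A. The converses

For $t$ in slot $k$, let $\phi(t)=\mathbb E[e^{i\omega X(t)}|\mathcal F_k]$. Then $|\phi|^2=\mathbb E[\cos\omega\Delta\,|\,\mathcal F_k]$, where $\Delta=X-X'$ and $X'$ is a conditionally independent copy of $X$.

Condition on $\mathcal F_k$. Observing the slot output $y$ changes $\phi$ by at most twice the total variation distance between $P_{V|y}$ and $P_V$. The square of that distance is at most $1-\alpha(y)^2$, where

$$\alpha(y)=\mathbb E\sqrt{w_V(y)}\big/\sqrt{\mathbb E\,w_V(y)}$$

is the Bhattacharyya coefficient of the two laws. We have $\mathbb E\,\alpha(Y)^2=J_\delta(1,P_V)$. The change in $\phi$ has mean zero, so it raises $\mathbb E|\phi|^2$ by at most $4(1-J_\delta(1,P_V))$. Impulses leave $|\phi|$ unchanged.

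The function $1-J_\delta$ is nonnegative, concave in $P_V$, and at most $-\log J_\delta$. Average over slots, mix with $v_0$ as in (13), and subdivide. Since $|\phi|\le1$, the time-averaged rate of decrease of $\mathbb E\cos\omega\Delta$ inside the slots is at most $4R_0+o(1)$ as $\delta\to0$.

Take any finite $D'>D$ and set $\omega^2=1/(2D')$. The time average of $\mathbb E\Delta^2$ is eventually at most $2D'$.

*Lower bound in Theorem 2.* Inside a slot, $d\Delta=-\mu\Delta\,dt+\sqrt2\sigma\,dW$. The rate of decrease is

$$\mathbb E[\sigma^2\omega^2\cos\omega\Delta-\mu\omega\Delta\sin\omega\Delta]\ge\sigma^2\omega^2-\big(\tfrac12\sigma^2\omega^4+\mu\omega^2\big)\mathbb E\Delta^2 .$$

Hence $\sigma^2/(4D')-\mu\le4R_0$, as claimed.

*Proposition 1.* Take $D'>\max\{D,1\}$. We may assume $x^\star>2D'$. Births decrease $|\phi|^2$ at rate $2\lambda(1-\cos\omega)|\phi|^2\ge0$. Deaths decrease its expectation at rate

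$$\ell^{-1}\,\mathbb E\big[(1-\cos\omega)(X+X')\cos\omega\Delta-\Delta\sin\omega\,\sin\omega\Delta\big].$$

On time average,

$$\mathbb E[(X+X')\cos\omega\Delta]\ge2x^\star(1-\omega^2D')-2\sqrt{D'}\ge x^\star-2D',\qquad 
\mathbb E[\Delta\sin\omega\sin\omega\Delta]\le1 .$$

Also $1-\cos\omega\ge23/(96D')$. Thus $\frac{23}{96}(x^\star/D'-2)-1\le4\ell R_0$, which gives $x^\star/D'\le7+17\ell R_0$. ∎

### B. The upper bound in Theorem 2

If $R_0=0$, use $D^\star\le\sigma^2/(2\mu)$. Otherwise fix $0<r<R_0$, a small $\delta$, and an admissible $P_V$ with $1-J_\delta(1,P_V)\ge r\delta$.

In each slot, draw independent $V^+,V^-\sim P_V$ from $S$, with output densities $w_+,w_-$. The sensor sends $V^+$ if $e=X-x^\star\ge0$ and $V^-$ otherwise. This meets the budget. The controller computes $g=(w_+-w_-)/(w_++w_-)$ at the observed output.

By the symmetry between $V^+$ and $V^-$, we have $\mathbb E[g|e]=\operatorname{sgn}(e)\,\zeta$ and $\mathbb E[g^2|e]=\zeta$, where

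$$\zeta=\frac12\,\mathbb E\!\int\frac{(w_+-w_-)^2}{w_++w_-}\ge\frac12\,\mathbb E\!\int\big(\sqrt{w_+}-\sqrt{w_-}\big)^2=1-J_\delta(1,P_V).$$

After multiplying $g$ by an independent Bernoulli variable, we may assume $\zeta=r\delta$.

The controller holds $\lambda=\mu x^\star$ and applies the impulse $-\kappa g$, with $\kappa^2=\sigma^2/r$. The next error is $y+\xi$, where $y=ae$, $a=e^{-\mu\delta}$, and $\xi$ is the plant noise minus $\kappa g$. Since $|g|\le1$, uniformly in $e$,

$$\mathbb E\xi=-\kappa r\delta\operatorname{sgn}(e),\qquad\mathbb E\xi^2\le2\sigma^2\delta,\qquad\mathbb E|\xi|^3\le\kappa\sigma^2\delta(1+o(1)).$$

The function $u(e)=|e|^3/3+\kappa e^2$ has a $2$-Lipschitz second derivative. Taylor's formula gives

$$\mathbb E\,u(y+\xi)\le u(y)-\kappa r\delta(y^2+2\kappa|y|)+2\sigma^2\delta(|y|+\kappa)+\kappa\sigma^2\delta\big(\tfrac13+o(1)\big).$$

The terms in $|y|$ cancel, and $u(y)\le u(e)-\kappa(1-a^2)e^2$. Summing over slots bounds the average of $\mathbb Ee^2$ by

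$$\frac{(7/3+o(1))\,\sigma^2\delta}{1-a^2+a^2r\delta}.$$

The noise within a slot adds at most $\sigma^2\delta$. Let $\delta\to0$ and $r\uparrow R_0$. ∎

## Appendix C. Proof of Theorem 3

Rescale so that $\sigma^2=2(\mu+\mathbb C)$. The error $X-x^\star$ is the sum of an uncontrolled Ornstein–Uhlenbeck process $Z$ and a process known to both terminals. The controller can make the latter any step function. We may take $Z$ stationary, since an independent term $e^{-\mu t}Z(0)$ generated by the sensor does not affect long-run averages.

### A. Proof that (i) implies (ii)

*Step 1: the posteriors are nearly Gaussian.* Take a scheme with $D<1+\epsilon$ and subdivide its slots. Let $Z_k=Z(k\delta)$ and $m_k=\mathbb E[Z_k|\mathcal F_k]$. Let $N_k=e^{2\mathsf h(Z_k|\mathcal F_k)}/(2\pi e)$, where $\mathsf h$ is conditional differential entropy. Put $a_\delta=e^{-\mu\delta}$ and $v_\delta=\sigma^2(1-a_\delta^2)/(2\mu)$.

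The conditional entropy power inequality gives

$$\tfrac12\log\big(a_\delta^2+v_\delta/N_k\big)\le I(Z_{k+1};Y_k|\mathcal F_k)+\tfrac12\log(N_{k+1}/N_k).$$

The information terms have long-run average at most $\mathbb C\delta$, and $N_K\le N_0$. The left side is convex and decreasing in $\log N_k$. Therefore

$$\liminf_K\frac1K\sum_{k<K}\log N_k\ge\log\frac{v_\delta}{e^{2\mathbb C\delta}-a_\delta^2},$$

and the right side tends to $0$ with $\delta$.

The expected relative entropy of the posterior of $Z_k$ with respect to $\mathcal N(m_k,1)$ is

$$\tfrac12\big(\mathbb E(Z_k-m_k)^2-1-\log N_k\big).$$

The long-run average of $\mathbb E(Z_k-m_k)^2$ is at most $e^{2\mu\delta}(1+\epsilon)$. For small $\delta$, the relative entropy therefore has long-run average at most $\epsilon$.

*Step 2: a short block emulates a Gaussian channel.* Fix a duration $h$ and take $\delta$ dividing it. Select a block of length $h$ whose first slot is uniform over a long horizon, and include this choice in the shared randomness. Let $\mathcal F,m$ refer to the start of the block and $\mathcal F',m',Z'$ to its end. In this step, $o(1)$ refers to $\epsilon\to0$. The block costs at most $\Gamma h+o(1)$. Define

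$$\kappa=a_h^2+v_h=1+2\mathbb Ch+O(h^2),\qquad \xi=\frac{Z'-a_hm}{\sqrt\kappa},\qquad\zeta=\frac{m'-a_hm}{\sqrt\kappa}.$$

By Step 1 and Pinsker's inequality, the conditional density $\pi$ of $\xi$ given $\mathcal F$ is within $o(1)$ of $\gamma$ in expected total variation. Likewise, the law of $\xi-\zeta$ given $\mathcal F'$ is within $o(1)$ of $\mathcal N(0,1/\kappa)$.

Since $\zeta$ is $\mathcal F'$-measurable, $\zeta$ and $\xi-\zeta$ are asymptotically independent. Characteristic functions then show that $\zeta\Rightarrow\mathcal N(0,1-1/\kappa)$. With $O=\kappa\zeta/\sqrt{\kappa-1}$, it follows that

$$(\xi,O)\Rightarrow\big(x,\ \sqrt{\kappa-1}\,x+G\big),\qquad x,G\text{ independent with law }\gamma. \tag{15}$$

We turn the block into a code with real input $x$ and output $O$. The history $\mathcal F$ is drawn as shared randomness. With probability $\min\{1,\pi(x)/\gamma(x)\}$, the sensor draws its private variables and the path of $Z$ conditionally on $(\mathcal F,\xi=x)$, and runs the block. Otherwise it sends $v_0$.

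For $x\sim\gamma$, the first alternative has probability $1-o(1)$, and on it the joint law is dominated by that of the original block. So (15) and the cost bound $\Gamma h+o(1)$ still hold.

Call a law $\nu$ *regular* if $d\nu/d\gamma$ is bounded and almost everywhere continuous. For a regular input law, (15) holds with $x\sim\nu$. The cost is affine in $\nu$ and at most $\|d\nu/d\gamma\|_\infty(\Gamma h+o(1))$.

*Step 3: the cost is quadratic.* Fix finitely many regular laws, including $\gamma$ and one of variance greater than $1$. Let $\epsilon\to0$, and then let $h\to0$ through divisors of $\tau$. Pass to subsequences along which the costs per unit time converge. This defines an affine limit cost $\bar c(\nu)$ on the regular laws in the affine span of the family.

For an input of finite variance, $I(x;\sqrt t\,x+G)=\frac t2\operatorname{Var}(x)+o(t)$ as $t\to0$ [22, Lemma 1]. Together with (3) and lower semicontinuity of mutual information, this gives

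$$\mathsf e(\nu):=\mathbb C+b(\bar c(\nu)-\Gamma)-\mathbb C\operatorname{Var}(\nu)\ge0 .$$

The law of variance greater than $1$ forces $b>0$.

On centered laws $\mathsf e$ is affine, and $\mathsf e(\gamma)\le0$. If $\nu$ is centered and regular, then $\gamma=t\nu+(1-t)\nu'$ for a small $t>0$ and a centered regular $\nu'$. Hence $\mathsf e(\nu)=0$, that is,

$$\bar c(\nu)=\Gamma+\frac{\mathbb C}b\big(\operatorname{Var}(\nu)-1\big)\qquad\text{for centered }\nu. \tag{16}$$

*Step 4: generating $(A,B)$.* Write $B=F^{-1}(U)$, where $F$ is the distribution function of $B$, $U$ is uniform on $[0,1]$, and $A-B-U$ is a Markov chain. Let $\varphi_a$ be the density of $U$ given $A=a$.

Average $\varphi_a$ over the cells of a fine uniform partition, and then mix it slightly with the constant $1$. This changes the joint law arbitrarily little, preserves $\mathbb E\varphi_A=1$, and does not increase the mutual information. The new densities are bounded above and away from zero, uniformly in $a$.

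Let $\Phi$ be the normal distribution function. For $0\le t\le\tau<\tau'$, define

$$p_a(t,y)=\mathbb E\,\varphi_a\Big(\Phi\Big(\frac{y+W(\tau'-t)}{\sqrt{\tau'}}\Big)\Big),\qquad f_a=\partial_y\log p_a .$$

This is Föllmer's drift. It is bounded and Lipschitz on $[0,\tau]\times\mathbb R$, uniformly in $a$.

Let $dH=f_A(t,H)\,dt+dW$ with $H(0)=0$. By Girsanov's theorem, given $A=a$, the law of $H$ up to time $t$ has density $p_a(t,H(t))$ relative to Wiener measure. Using $\mathbb Ep_A\equiv1$ for the first relation and Jensen's inequality for the second,

$$\mathbb Ef_A(t,H(t))=0,\qquad\frac12\,\mathbb E\!\int_0^\tau f_A^2\,dt=\mathbb E\log p_A(\tau,H(\tau))\le I(A;B). \tag{17}$$

The receiver will find the cell containing $\Phi(H(\tau)/\sqrt\tau)$, draw a uniform point in it, and apply $F^{-1}$. As $\tau'\downarrow\tau$, this reproduces the modified joint law. Only the cell matters, so it suffices to approximate $H(\tau)$ in distribution for each $a$.

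Let $\nu_j$ be uniform on the interval of length $\eta$ centered at $j\eta$. Concatenate $\tau/h$ independent copies of the code of Step 2, and set $H_0=0$ and $H_{i+1}=H_i+\sqrt h\,O_i$. In copy $i$ the sensor rounds $f_A(ih,H_i)/(\eta\sqrt{2\mathbb C})$ at random, without bias, to an adjacent integer $j$. It then draws its input $x_i$ from $\nu_j$. Only finitely many $\nu_j$ occur, and we include them in the family of Step 3.

The rounding probabilities are continuous in $H_i$. Hence, as $\epsilon\to0$ with $h$ fixed, the chain converges in law to

$$H_{i+1}=H_i+\sqrt{h(\kappa-1)}\,x_i+\sqrt h\,G_i .$$

Since $\sqrt{h(\kappa-1)}=h\sqrt{2\mathbb C}\,(1+O(h))$, this is the Euler scheme for $H$, up to a total drift error $O(h)$ and a martingale of total variance $O(h)$. By Gronwall's inequality it converges to $H$ as $h\to0$.

The total cost tends to $\tau\bar c(\bar\nu)$, where $\bar\nu$ is the limiting time-averaged law of the inputs. By (17), $\bar\nu$ is centered and has variance at most $I(A;B)/(\mathbb C\tau)+\eta^2$. Now (16) gives (7) once $\eta$ is small.

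### B. Proof that (ii) implies (i)

Fix $0<R<\mathbb C$ and a duration $h$. Let $(A,B)$ be jointly Gaussian, with $A\sim\gamma$ and with $A-B\sim\mathcal N(0,e^{-2Rh})$ independent of $B$. Then $I(A;B)=Rh$. By (ii), this pair has a code of duration $h$ and accuracy $\epsilon$ that costs at most $\Gamma h-(\mathbb C-R)h/b+\epsilon$.

Divide time into epochs of $L$ blocks. In each epoch, start from $m_0=0$ and $d_0=\sigma^2/(2\mu)$. In block $i$, form $A_i=(Z(ih)-m_i)/\sqrt{d_i}$, with time measured from the start of the epoch, and let $\pi_i$ be its density. The sensor encodes $A_i$ with probability $\min\{1,\gamma(A_i)/\pi_i(A_i)\}$ and sends $v_0$ otherwise. Both terminals update

$$m_{i+1}=a_h\big(m_i+\sqrt{d_i}\,\hat B_i\big),\qquad d_{i+1}=a_h^2e^{-2Rh}d_i+v_h .$$

By induction on $i<L$, $\pi_i\to\gamma$ in total variation as $\epsilon\to0$. The law of the encoded inputs is dominated by $\gamma$, and $v_0$ is sent with vanishing probability. So the budget is met for small $\epsilon$.

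During block $i$ the controller arranges that $X-x^\star=Z-[m_i]_K$, where $[\cdot]_K$ denotes clipping to $[-K,K]$. We have

$$\big|Z(ih)-[m_i]_K\big|\le\min\big\{\sqrt{d_i}\,|A_i|,\,2K\big\}+\big(|Z(ih)|-K\big)_+ .$$

As $\epsilon\to0$ and then $K\to\infty$, the mean square of the right side tends to $d_i$. The motion of $Z$ within a block adds $O(\sqrt h)$ to the root-mean-square error.

As $L\to\infty$, the average of the $d_i$ tends to $v_h/(1-a_h^2e^{-2Rh})$. As $h\to0$, this tends to $\sigma^2/(2(\mu+R))$. Letting $R\uparrow\mathbb C$ and recalling (1) proves (i). ∎
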